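# SDN Routing With Per-Router and Per-Flow Reconfiguration Frequency Constraints: Size-Independent Bounds for Undirected Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— A software-defined network (SDN) controller cannot afford to rewrite every router and move every flow whenever the traffic changes. This paper determines how much capacity such limits cost. We consider undirected networks with splittable flows, packets that may carry explicit routes, and a controller that observes a new feasible demand matrix in every time slot. In the long run, each router and each flow may be reconfigured in at most a fraction $h\le 1/2$ of the slots. We give a deterministic policy with congestion $O(1/h)$ in every slot, for every network and every such demand sequence. The bound does not depend on the number $n$ of routers, whereas static routing, and any deterministic policy under a network-wide budget, can be forced to congestion $\Omega(\log n)$. In the worst case over networks, the order $1/h$ is optimal under either budget alone. Under the router budget alone, the optimal order for planar networks is $\log(1/h)$. Finally, when the demand matrices have a common known distribution, a second policy meets both budgets with at most seven times the expected minimum routing cost and congestion $O(h^{-2}\log(1/h))$.**

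***Index Terms*— Network optimization, oblivious routing, reconfiguration, software defined networking.**

## I. Introduction

TRAFFIC engineering has two well-understood extremes. A controller can solve a Multi-Commodity Flow (MCF) problem for every new demand matrix and install the solution, which is optimal but keeps rewriting the network. It can also install one *oblivious* routing and never change it. The worst-case congestion is then $O(\log n)$ times the optimum in an undirected network with $n$ routers [2], and this loss is unavoidable even on planar grids [3], [4].

Destounis *et al.* [1] study the range between these extremes by limiting the long-run frequency of reconfigurations. They model the optimality gap of the solver as an autoregressive process and decide when the whole network should adopt the current solution. Their motivations are local, however: devices are slow to program, and flows suffer when they are moved. They leave per-device and per-flow reconfiguration open, as well as limits on the number of reconfigured routers.

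This paper addresses the resulting question directly on the network: *how close to optimal can routing remain if each router and each flow is reconfigured in only a fraction $h$ of the slots?* We assume undirected links, splittable flows and explicit routes in packet headers. Each demand matrix is feasible and is known to the controller at the start of its slot.

The answer does not depend on the size of the network. We prove that the routers of every network can be divided into $k$ classes such that *any single class can do the traffic engineering for the entire network* with congestion $O(k)$. The other routers follow rules that ignore the demands. If the classes take turns, the network reacts in every slot although each router is rarely rewritten.

Table I summarizes the resulting laws. One policy achieves the $O(1/h)$ bound under the router and flow budgets simultaneously. The matching lower bound holds even for i.i.d. traffic, randomized policies and time-average congestion, on a network with $2^{O(1/h^2)}$ routers.

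**TABLE I. Best congestion guarantee of deterministic policies over all feasible demand sequences, in the worst case over networks ($h\le1/2$)**

| Frequency $h$ applies to | Networks | Congestion | Reference |
|---|---|---|---|
| The whole network | $n$ routers, general or planar | $\Theta(\log n)$ | [2], Proposition 8 |
| Each router, each flow, or both | General | $\Theta(1/h)$ | Theorems 5 and 7 |
| Each router | Planar | $\Theta(\log(1/h))$ | Theorems 5 and 7 |

We then return to the objective of [1], the time-average routing cost. If the demand matrices have a common known distribution, both budgets can be met with at most seven times the expected cost of reoptimizing in every slot, for any $h$. The congestion of this policy is $O(h^{-2}\log(1/h))$, again independent of $n$.

## II. System Model

### A. Min-Cost Optimization

The network is a simple connected undirected graph $G=(\mathcal N,\mathcal L)$ with $n$ routers. Link $e$ has capacity $b_e>0$ and cost $c_e\ge0$ per unit of traffic. A *flow* is an ordered pair $\kappa=(s,d)$ of distinct routers, and a demand matrix $r$ gives each flow a rate $r_\kappa\ge0$.

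A *routing* $x$ gives each flow $(s,d)$ a probability distribution over walks from $s$ to $d$. The load of link $e$ is

$$f_e(r,x)=\sum_\kappa r_\kappa\,\mathbb E\{\text{number of traversals of }e\text{ by the walk of }\kappa\}.$$

The *congestion* is $\max_e f_e/b_e$ and the *cost* is $\sum_e c_ef_e$. A matrix is *feasible* if some routing has congestion at most one, and $C^{OPT}(r)$ is the least cost of such a routing. Simple paths suffice in these two definitions. The feasible matrices form a bounded convex polytope.

### B. System Architecture

Each router holds a *table*. Given the header of a packet, the table either delivers the packet or selects an outgoing link and a new header, possibly at random. A table does not measure traffic, so it depends on the demands only through what the controller writes in it. In every slot the tables together must define a routing.

A header may hold an explicit route and the route already travelled. Every router has a permanent rule for forwarding along such a route.

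At the start of slot $t=0,1,\ldots$ the controller observes a feasible matrix $r(t)$ and may rewrite tables. It has no knowledge of later matrices. Unlike [1], we assume that it can solve an MCF problem within a slot. We also ignore transients during updates, so that the only loss comes from the reconfiguration budget.

## III. Control Problem Formulation

Let $u_v(t)=1$ if the table of router $v$ differs between slots $t-1$ and $t$. Let $u_\kappa(t)=1$ if the walk distribution of flow $\kappa$ differs between these slots. Otherwise these variables are zero. For $0<h\le1/2$, the *router budget* and the *flow budget* are

$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^{T}\mathbb E\{u_v(t)\}\le h\quad\text{for every router }v,\tag{1}$$

$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^{T}\mathbb E\{u_\kappa(t)\}\le h\quad\text{for every flow }\kappa.\tag{2}$$

The *network-wide budget*, which is the counterpart of the constraint in [1], imposes the same bound on $\max_vu_v(t)$.

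Section VI shows that these budgets cannot always be met within the given capacities. We therefore allow congestion above one. A guarantee of congestion $\alpha$ means that leasing $\alpha b_e$ on each link is sufficient.

*Problem $\mathcal P$ (Routing Subject to Local Reconfiguration Frequencies):* Find a causal policy that satisfies (1) and (2), has small congestion in every slot, and has time-average cost close to that of $C^{OPT}(r(t))$.

Section IV treats congestion for arbitrary feasible traffic. Section V treats cost and congestion together for stochastic traffic.

## IV. Control Policy With Interleaving

Routers that are not being rewritten must act without knowing the demands. We ask them only to deliver each packet or bring it to a router that is up to date.

*Definition 1 (Relay Set):* A set $S\subseteq\mathcal N$ is an *$\alpha$-relay set* if every flow $(s,d)$ can be given a random walk, called its *first leg*, with the following properties. The walk starts at $s$ and ends at $d$ or in $S$. Its distribution does not depend on the demands. For every feasible matrix, the first legs have congestion at most $\alpha$.

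The empty set is an $\alpha$-relay set exactly when an oblivious routing with ratio $\alpha$ exists. We need many disjoint relay sets with $\alpha$ independent of $n$.

### A. Partitioning the Routers Into Relay Sets

Fix an integer $k\ge2$. Two examples show what the construction must handle. The hub of a large uniform star can spread its traffic over a $1/k$ fraction of the leaves, with congestion $k$. On the other hand, two routers joined by a very large link cannot export their mutual traffic over their other links, so they must deliver it themselves. The following procedure separates these situations.

---

**Partition Routine**

**Step 1: Packing.** Set $a_e=b_e$ for all links. While the links with $a_e>0$ form a component with at least $2k$ routers, choose in it a tree $T$ with exactly $2k$ routers. Give $T$ the weight $w_T=\min_{e\in T}a_e$, and subtract $w_T$ from $a_e$ on its links.

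**Step 2: Coloring.** Visit the routers in any order. The *gain* of color $i\in\{0,\ldots,k-1\}$ at router $v$ is the total weight of the trees that contain $v$ and do not yet contain a router of color $i$. Give $v$ a color of maximum gain.

**Output.** The color classes $S_0,\ldots,S_{k-1}$, some of which may be empty.

---

Each iteration of Step 1 exhausts a link, so there are at most $|\mathcal L|$ trees. With $a_e$ denoting the final residual capacity, define

$$p_e=b_e-a_e=\sum_{T\ni e}w_T,\qquad \mu(v)=\sum_{e\ni v}p_e.$$

The components of the residual graph, including isolated routers, are called *clusters*. Each has fewer than $2k$ routers.

The packed capacity connects the routers to every color class.

*Lemma 2:* For each color $i$, all routers $v$ can simultaneously send $\mu(v)$ units to $S_i$ with load at most $8k\,p_e$ on every link $e$.

*Proof:* By the max-flow min-cut theorem, it suffices to show that $\mu(U)\le8k\,p(\partial U)$ for all $U\subseteq\mathcal N\setminus S_i$, where $\partial U$ is the set of links leaving $U$. Let $W_{\rm in}$ be the weight of the trees contained in $U$. Let $W_{\rm cut}$ be the weight of those that meet both $U$ and its complement. Since trees are connected, $W_{\rm cut}\le p(\partial U)$.

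Let $g(v)$ be the gain of the color chosen at $v$. A tree contained in $U$ never receives color $i$. Hence $g(v)$ is at least the weight of such trees through $v$. On the other hand, a tree contributes to $g(v)$ only when $v$ is the first router of its color in that tree, which happens at most $k$ times. Therefore

$$2k\,W_{\rm in}\le\sum_{v\in U}g(v)\le k\,(W_{\rm in}+W_{\rm cut}),$$

so $W_{\rm in}\le W_{\rm cut}$. The degrees in a tree sum to less than $4k$, and thus

$$\mu(U)\le4k\,(W_{\rm in}+W_{\rm cut})\le8k\,p(\partial U).\qquad\blacksquare$$

The residual capacity lets each cluster deliver a packet or *hand it off* to the paths of Lemma 2.

*Lemma 3:* Every flow can be given a demand-independent random walk from its source that ends at its destination or is handed off at some router. For every feasible matrix, these walks put load at most $18k\,a_e$ on link $e$ and hand off at most $\frac94\mu(v)$ at router $v$.

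*Proof:* See Appendix A. ■

*Theorem 4 (Relay Partition):* For every network and every $k\ge2$, the classes $S_0,\ldots,S_{k-1}$ have the following properties.

1) Each is an $18k$-relay set. The classes and their first legs can be computed in deterministic polynomial time.
2) If $G$ excludes the complete graph $K_\omega$ as a minor, where $\omega\ge3$, each is an $O(\log\omega\cdot\log k)$-relay set.

*Proof:* For part 1), a packet first follows the walk of Lemma 3. If it is handed off at $v$, it continues to $S_i$ on a path drawn from a path decomposition of the supply of $v$ in Lemma 2. The load on $e$ is at most $18k\,a_e+\frac94\cdot8k\,p_e=18k\,b_e$. Besides the partition routine, the construction needs only maximum flows, linear systems and path decompositions. Part 2) is proved in Appendix B. ■

### B. Interleaved Policy (IP)

The policy puts the classes on duty in turn, which takes care of the router budget. For the flow budget it maintains a moving average $\Theta$ of the demands. Within a frame, only flows that greatly exceed their average receive special routes.

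---

**Interleaved Policy (IP)**

**Parameter Selection.** Set $k=\lceil5/h\rceil$ and compute the partition of Theorem 4. Choose a feasible matrix $\Theta^0$ with positive entries. Frame $j$ consists of slots $jk,\ldots,jk+k-1$.

**Step 1: Start of frame $j$.** Put $S=S_{j\bmod k}$ on duty and install its first legs at all sources. Compute a routing $\bar x^j$ with congestion at most one for $\Theta^j$.

**Step 2: Actions in slot $t$.** Compute a routing $x(t)$ with congestion at most one for $r(t)$. Call flow $\kappa$ *hot* if $r_\kappa(t)>k\Theta^j_\kappa$. Write the following rule in the routers of $S$ only. A packet whose first leg ends undelivered retraces that leg to its source. It then follows a path drawn from $x(t)$ if its flow is hot, and from $\bar x^j$ otherwise. The router on duty writes this entire route in the header.

**Step 3: End of the frame.** Set

$$\Theta^{j+1}=\Big(1-\frac1k\Big)\Theta^j+\frac1{k^2}\sum_{t\text{ in frame }j}r(t).\tag{3}$$

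---

The update (3) is a convex combination, so every $\Theta^j$ is feasible. When only the router budget is imposed, we use the variant IP$_R$, which sets $k=\lceil2/h\rceil$ and treats all flows as hot.

### C. Performance Analysis of IP

*Theorem 5 (Size-Independent Congestion):* For every network and every sequence of feasible matrices:

1) IP satisfies (1) and (2), and its congestion is at most $37\lceil5/h\rceil+1$ in every slot.
2) IP$_R$ satisfies (1), and its congestion is at most $36\lceil2/h\rceil+1$ in every slot. If $G$ excludes $K_\omega$ as a minor, then with the first legs of Theorem 4, part 2), its congestion is $O(\log\omega\cdot\log(1/h))$.

*Proof:* Suppose the classes are $\alpha$-relay sets. First legs and their reversals contribute congestion at most $2\alpha$. Paths drawn from $x(t)$ contribute at most one. Paths drawn from $\bar x^j$ carry at most the demands $k\Theta^j$, so they contribute at most $k$. This gives $2\alpha+k+1$ for IP and $2\alpha+1$ for IP$_R$.

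A router is rewritten only at the start of a frame or while it is on duty. Its frequency is therefore at most $2/k\le h$.

For the flow budget, suppose $\kappa$ is hot in $\eta_j$ slots of frame $j$. By (3),

$$\frac{\Theta^{j+1}_\kappa}{\Theta^j_\kappa}\ge1-\frac1k+\frac{\eta_j}k\ge\Big(1-\frac1k\Big)\Big(1+\frac{\eta_j}k\Big)\ge2^{(\eta_j-2)/k}.$$

Here we used $1-y\ge4^{-y}$ on $[0,1/2]$ and $1+y\ge2^y$ on $[0,1]$. Feasibility gives $\Theta_\kappa^J\le\sum_eb_e$, so

$$\sum_{j<J}\eta_j\le2J+k\log_2\frac{\sum_eb_e}{\Theta^0_\kappa}.$$

Thus $\kappa$ is hot with long-run frequency at most $2/k$. Its walk distribution changes in slot $t$ only if a frame starts, or if it is hot in slot $t$ or $t-1$. Its reconfiguration frequency is at most $5/k\le h$. ■

### D. Properties of IP

(i) *Less frequent events.* Suppose the demands change in at most a fraction $\lambda\ge h$ of the slots. Running IP only in those slots, with $k=\lceil5\lambda/h\rceil$, gives congestion $O(\lambda/h)$. This covers budgets below the event rate, which the renewal policy of [1] cannot meet.

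(ii) *Hard spacing between updates.* If tables can read the slot number modulo $k$, all $k$ systems of first legs can be installed once. Putting $S_{t\bmod k}$ on duty in slot $t$, and treating all flows as hot, then gives congestion $36k+1$. Each router is written at most once in any $k$ consecutive slots.

(iii) *Few reconfigured routers.* Keeping the smallest class permanently on duty, with all flows hot, gives congestion $36k+1$. At most $n/k$ routers are ever rewritten. In planar networks the congestion is $O(\log k)$.

## V. Deflection Policy (DP)

First legs ignore link costs, so IP may be expensive. We now assume that all $r(t)$ have the same known distribution on feasible matrices. They may depend on each other in any way, but are independent of the random choices of the controller.

Let $x^*(r)$ be a minimum-cost routing of $r$ on simple paths with congestion at most one, with ties broken lexicographically. Let $\bar r_\kappa=\mathbb E\{r_\kappa\}$. Flows with $\bar r_\kappa=0$ receive fixed paths and are ignored. For the others, define the *nominal* path distribution

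$$\bar x_\kappa=\mathbb E\{r_\kappa x^*_\kappa(r)\}/\bar r_\kappa.$$

View each link as two opposite arcs. Let $Y_{vu}(t)$ be the load that $r(t)$ would put on arc $(v,u)$ under $\bar x$, and let $\theta_{vu}=\mathbb E\{Y_{vu}(t)\}$. For $e=\{u,v\}$,

$$\theta_{uv}+\theta_{vu}=\mathbb E\{f_e(r,x^*(r))\}\le b_e.\tag{4}$$

Nominal routing therefore has expected cost $\mathbb E\{C^{OPT}\}$, and each arc is rarely far above its mean. A router with few links can wait until one of them is overloaded. A router with many links might face an overload in every slot, but it also has many neighbors to which it can delegate.

---

**Deflection Policy (DP)**

**Parameter Selection.** Set $k=\lceil7/h\rceil$ and $M=\lceil8k\ln k\rceil$. At router $v$, the $M$ outgoing arcs with largest $\theta$ are *major* (all arcs, if there are at most $M$). The others are *minor*, and $m_v$ is their total $\theta$. If $m_v>0$, let $\tau_v$ be the smallest $\theta$ of a major arc at $v$, and set

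$$w_{vu}=\min\{\theta_{vu},\tau_v\},\qquad W_v=\sum_uw_{vu}=M\tau_v+m_v.$$

**Step 1: Start of a frame of $k$ slots.** Put each router in a set $R$ independently with probability $1/k$. Router $v$ is *stranded* if $m_v>0$ and $\sum_{u\in R}w_{vu}<W_v/(2k)$.

**Step 2: Status in slot $t$.** Flow $\kappa$ is *hot* if $r_\kappa(t)>k\bar r_\kappa$. Router $v$ is *overloaded* if $Y_{vu}(t)>kM\theta_{vu}$ on one of its major arcs, or if the total $Y(t)$ on its minor arcs exceeds $km_v$. A router is *alert* if it is in $R$, stranded or overloaded. Only alert routers receive the list of hot flows and $x^*(r(t))$.

**Step 3: Forwarding.** The source draws a nominal path. Until the packet is delivered or receives a final route, each router $v$ on this path applies the first applicable rule:

(a) If $v$ is alert and the flow is hot, assign the final route that retraces the walk to the source and then follows $x^*(r(t))$.

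(b) If the next nominal arc is major, or $v$ is stranded, forward on that arc.

(c) Otherwise, *deflect* the packet to a neighbor $u\in R$ chosen with probability proportional to $w_{vu}$. If the flow is hot, $u$ assigns a final route as in (a). If not, $u$ assigns the final route that returns to $v$ and completes the nominal path.

---

*Theorem 6 (Constant-Factor Cost):* For every network and traffic as above, DP satisfies (1) and (2). In every slot its expected cost is at most $7\,\mathbb E\{C^{OPT}(r(t))\}$, and its congestion is $O(h^{-2}\log(1/h))$ with probability one.

*Proof:* See Appendix C. ■

## VI. Lower Bounds

We use the following known result [3], [4].

*Grid bound.* There is a constant $c_0>0$ such that, on the $g\times g$ grid with unit capacities and $g\ge2$, every fixed routing has congestion at least $c_0\log_2g$ for some feasible matrix.

*Theorem 7 (The Orders in Theorem 5 Are Optimal):* The following hold for all causal policies, including randomized ones.

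1) For every $h\le1/32$ there are a network with $2^{O(1/h^2)}$ routers and i.i.d. feasible traffic on which every policy satisfying either (1) or (2) has time-average expected congestion at least $1/(700h)$. This remains true if (1) is required only on average over the routers.
2) For all sufficiently small $h$ there are a planar network and i.i.d. feasible traffic on which every almost-sure congestion bound of a policy satisfying (1) is $\Omega(\log(1/h))$.

*Proof:* See Appendix D. ■

The size-independent guarantee needs both a local budget and, in the case of (1), undirected links.

*Proposition 8:* Let $h<1$, and consider deterministic policies that meet their budget on every feasible sequence. Under the network-wide budget they can be forced to congestion $\Omega(\log n)$ on grids. Under the router budget they can be forced to congestion $\Omega(\sqrt n)$ on some directed networks.

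*Proof:* On the grid, choose $r(t)$ by applying the grid bound to the routing of slot $t-1$. A policy that stays below $c_0\log_2g$ must then reconfigure in every slot.

For the second claim we use the example of [14] with its arcs reversed. Take unit-capacity arcs from a source $s$ to $v_1,\ldots,v_q$, and from both $v_i$ and $v_j$ to a destination $d_{ij}$ for each pair $\{i,j\}$. Matrix $i$ sends one unit from $s$ to each $d_{ij}$, $j\ne i$. It is feasible through the routers $v_j$.

The table of $s$ alone determines the loads on its arcs. For a fixed table, the load on $(s,v_i)$ under matrix $i$, summed over $i$, is $\binom q2$. Some matrix therefore causes congestion at least $(q-1)/2$ unless $s$ is rewritten, and such a matrix can be chosen in every slot. Here $n=\Theta(q^2)$. ■

## VII. Related Work

The closest work is [1], whose guarantees compare policies within a model of the solver's optimality gap. That model also lets new connections receive initial paths outside the budget. Here every table change counts, and the benchmark is the optimal flow itself. Semi-stable routing [18] computes a small number of configurations for given traffic matrices. Awerbuch *et al.* [19] obtain logarithmic congestion with logarithmically many reroutings per call, in a model where each call is routed adaptively on arrival.

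For static routing, Räcke's $O(\log n)$ bound [2] is optimal. Semi-oblivious routing adapts rates over fixed paths and achieves polylogarithmic congestion with few paths [17]. With polynomially many paths it still has a lower bound of $\Omega(\log n/\log\log n)$ [5]. Our policies restrict the frequency of changes and leave the set of paths free. Goyal *et al.* [6] prove a logarithmic gap between static and dynamic routing in network design, and ask whether an intermediate model can do substantially better. Theorem 5 provides such a model. Oblivious routing for known, independent random demands is studied in [16].

Traffic engineering with a subset of programmable routers is studied in [20], and Panopticon [21] forces traffic through such routers. The idea of delegating control by a detour comes from this line of work, and routing through intermediate nodes goes back to [15]. Madry's $j$-trees [22] also reduce a graph to a smaller core, with losses that depend on $n$. To our knowledge, the partition of Theorem 4 and the resulting frequency laws are new.

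Our proofs use several existing techniques. Appendix A uses the reciprocity argument for electrical routing [7], [8]. Appendix B uses Räcke's duality between congestion and stretch [2], with a decomposition by distance scales in the spirit of [13]. The network in Appendix D combines the pair structure of [14] with two-hop load balancing [15].

## VIII. Conclusion and Perspectives

In undirected networks with explicit routes, the worst-case capacity price of a per-router or per-flow reconfiguration frequency $h$ is $\Theta(1/h)$. Under the router budget in planar networks it is $\Theta(\log(1/h))$. For traffic with a known distribution, expected routing cost can be kept within a factor of seven with congestion that depends only on $h$.

These are worst-case results with large constants, and we have not evaluated the policies numerically. On general networks the $O(1/h)$ bound improves on oblivious routing only when $1/h$ is small compared with $\log n$. The exact joint dependence on $h$ and $n$ remains open. So does the question of whether constant cost and $O(1/h)$ congestion can be achieved together.

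## Appendix A: Proof of Lemma 3

Fix a cluster $C$. Form a graph $H$ on $C$ and an extra node $z$, with two kinds of edges.

- Each link in $C$ with $a_e>0$ is an *inner edge*, with capacity $a_e$ and conductance $8k\,a_e$.
- Each $v\in C$ with $\mu(v)>0$ has a *gate* $\{v,z\}$, with capacity and conductance $\mu(v)$.

Links leaving $C$ have $p_e=b_e>0$. Hence, if there is no gate, then $C=\mathcal N$, and we omit $z$. In either case $H$ is connected. Write $\mathrm{cap}_g$ and $\sigma_g$ for the capacity and conductance of an edge $g$ of $H$.

For a flow $(s,d)$ with $s\in C$, put $d'=d$ if $d\in C$ and $d'=z$ otherwise. Let $I_{sd'}$ be the unit electrical current from $s$ to $d'$. It is acyclic, so it is a convex combination of simple paths that agree with its direction on every edge. The packet follows a random path from this combination. It is handed off at $v$ if it is about to enter $z$ from $v$.

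Let $r$ be feasible. We first show that the demands $(s,d')$ with $s\in C$ are feasible in $H$. Take a routing of $r$ with congestion at most one. Split each link into a residual copy of capacity $a_e$ and a packed copy of capacity $p_e$, dividing its traffic proportionally. Identify all routers outside $C$ with $z$, and replace each traversal of a packed copy by a passage through $z$. An inner edge then carries at most $a_e$, and the gate of $v$ carries at most $\mu(v)$.

Orient the edges of $H$ arbitrarily, and let $I_g$ be the unit current between the ends of $g$. By linearity, $I_{sd'}$ is a signed sum of the $I_g$ along any walk from $s$ to $d'$. Feasibility in $H$ therefore gives, for each edge $f$,

$$\sum_{s\in C,\,d}r_{sd}\,|I_{sd'}(f)|\le\sum_g\mathrm{cap}_g\,|I_g(f)|.\tag{5}$$

Let $L^+$ be the pseudoinverse of the weighted Laplacian of $H$, and let $\chi_g$ be the signed incidence vector of $g$. Then $I_g(f)=\sigma_f\chi_f^\top L^+\chi_g$, so $\sigma_gI_g(f)=\sigma_fI_f(g)$. The right side of (5) thus equals

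$$\sigma_f\Big(\frac1{8k}\sum_{g\text{ inner}}|I_f(g)|+\sum_{g\text{ gate}}|I_f(g)|\Big).$$

The current $I_f$ is a convex combination of simple paths. Each has fewer than $2k$ inner edges and at most two gates. The expression is therefore at most $\frac94\sigma_f$. This is $18k\,a_e$ for an inner edge and $\frac94\mu(v)$ for a gate.

Stopping a path at a hand-off only lowers the loads, and different clusters use different inner edges and gates. ■

## Appendix B: Proof of Theorem 4, Part 2)

We use two published results.

*(F1) [9], improving [10].* Let $\delta$ be the shortest-path metric of a $K_\omega$-minor-free graph with positive link lengths. For every $\Delta>0$ there is a random partition into sets of $\delta$-diameter at most $\Delta$ that separates any $u,v$ with probability at most $\beta\,\delta(u,v)/\Delta$. Here $1\le\beta=O(\log\omega)$.

*(F2) [11], with the Steiner point removal of [12].* Every metric on fewer than $2k$ points has a random tree on the same points, with edge lengths given by the metric, that stretches each distance by at most $\gamma$ in expectation. Here $1\le\gamma=O(\log k)$.

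We construct demand-independent walks that, for every feasible matrix, have loads at most $Ab_e$ and hand-offs at most $B\mu(v)$, where

$$A=O(\beta\log k),\qquad B=4\gamma/k.$$

Continuing the hand-offs by Lemma 2 then gives congestion $A+8kB=O(\beta\log k)$, as required.

*1) Reduction to Distances:* Put $m=\lceil\log_2k\rceil$. A *template* $F$ is a tree with a special node $z$ and at most $n(m+3)$ other nodes, each located at a router. Every router has a designated node located at itself. Each tree edge not incident to $z$ is assigned a simple path of $G$ between the locations of its ends. An edge from $z$ to a node located at $v$ is a gate of $v$. There are finitely many templates.

Flow $(s,d)$ follows the tree path between the designated nodes of $s$ and $d$, and is handed off if it is about to enter $z$. Let $U_F(s,d)\in\mathbb R_+^{\mathcal L\cup\mathcal N}$ count the uses of each link, and of the gates of each router, along the whole tree path.

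Since $F$ is a tree, $U_F(s,d)\le\sum_{\{u,v\}\in P}U_F(u,v)$ for every $s$–$d$ path $P$ of $G$. Hence, for every feasible matrix, the vector of loads and hand-offs is at most

$$\Lambda(F)=\sum_{e=\{u,v\}}b_e\,U_F(u,v).$$

It suffices to find a convex combination of the $\Lambda(F)$ bounded by $(Ab,B\mu)$. If none exists, a separating hyperplane gives $(\ell,\pi)\ge0$ such that, for all $F$,

$$\sum_{e=\{u,v\}}b_e\,\delta_F(u,v)>A\sum_eb_e\ell_e+B\sum_v\mu(v)\pi_v.\tag{6}$$

Here $\delta_F$ is the tree distance when links have lengths $\ell$ and gates of $v$ have length $\pi_v$. As there are finitely many strict inequalities, we may assume $\ell,\pi>0$. We will contradict (6) with a random template.

*2) The Random Template:* Let $\delta$ be the shortest-path metric for $\ell$, and set

$$\varphi(v)=\min_u\{\delta(v,u)+\pi_u\}.$$

Then $0<\varphi(v)\le\pi_v$ and $|\varphi(u)-\varphi(v)|\le\delta(u,v)$. Draw $\xi$ uniformly from $[0,1)$ and put $J(v)=\lfloor\log_2\varphi(v)+\xi\rfloor$, so that

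$$2^{J(v)-1}<\varphi(v)<2^{J(v)+1}.$$

Independently, for each integer $j$, draw a partition $P_j$ from (F1) with $\Delta=2^j$.

For $0\le i\le m$, a *level-$i$ cell* is a maximal set of routers that have the same value $J$ and lie in the same part of each of $P_J,\ldots,P_{J-i}$. Its diameter is at most $2^{J-i}$. Make each cell a node, located at one of its routers. Add the following edges, realizing all except gates by shortest paths.

- Join each level-$i$ cell, $i\ge1$, to the level-$(i-1)$ cell containing it. This edge has length at most $2^{J-i+1}$.
- Join each level-$0$ cell, located at $v$, to a new node located at a minimizer in $\varphi(v)$. Join that node to $z$. The total length is $\varphi(v)<2^{J+1}$.
- For each level-$m$ cell $X$ and each cluster $C$ meeting it, join the designated node of one member of $X\cap C$ to $X$. Then connect the designated nodes of $X\cap C$ by a random tree from (F2).

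Conditionally on $\xi$ and the partitions, the expected distance from router $v$ to its level-$m$ cell is at most $2\gamma\,2^{J(v)-m}$. Since $\gamma2^{-m}=O(1)$, its expected distance to $z$ is $O(\varphi(v))$.

*3) Expected Distances:* Fix a link $e=\{u,v\}$, and let $\varphi_0=\min\{\varphi(u),\varphi(v)\}$. We bound the contributions of three cases to $\mathbb E\{\delta_F(u,v)\}$.

(a) $J(u)\ne J(v)$. The probability is at most $|\log_2(\varphi(u)/\varphi(v))|$, and hence at most $\min\{1,2\ell_e/\varphi_0\}$. The conditional expected distance is $O(\varphi_0+\ell_e)$. The contribution is $O(\ell_e)$.

(b) $J(u)=J(v)=J$, and the routers are first separated at level $i$. Given $\xi$, this has probability at most $\beta\ell_e2^{i-J}$. The conditional expected distance is $O(2^{J-i}+\gamma2^{J-m})$, where for $i=0$ the path passes through $z$. Summing over $i$ gives

$$O\Big(\beta\ell_e\sum_{i=0}^m(1+\gamma2^{i-m})\Big)=O(\beta\log k)\,\ell_e.$$

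(c) The routers share a level-$m$ cell. If they also share a cluster, (F2) bounds the conditional expected distance by $\gamma\ell_e$. Otherwise that distance is at most

$$4\gamma\,2^{J-m}\le8\gamma\varphi_0/k\le4\gamma(\pi_u+\pi_v)/k.$$

The last term occurs only for links between different clusters, and these have $b_e=p_e$. Multiplying by $b_e$ and summing, we obtain

$$\mathbb E\Big\{\sum_{e=\{u,v\}}b_e\delta_F(u,v)\Big\}\le O(\beta\log k)\sum_eb_e\ell_e+\frac{4\gamma}k\sum_v\mu(v)\pi_v.$$

This contradicts (6) for a suitable $A=O(\beta\log k)$. ■

## Appendix C: Proof of Theorem 6

*1) Budgets:* If $m_v>0$, then $\sum_{u\in R}w_{vu}/\tau_v$ is a sum of independent variables in $[0,1]$. Its mean is $W_v/(k\tau_v)\ge M/k\ge8\ln k$. By the Chernoff bound, $v$ is stranded with probability at most $e^{-M/(8k)}\le1/k$.

By Markov's inequality, $v$ is overloaded in a given slot with probability at most $M/(kM)+1/k=2/k$. A given flow is hot with probability at most $1/k$.

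The table of a router that is not alert depends only on $R$. A table therefore changes in slot $t$ only if a frame starts, the router is in $R$, it is stranded, or it is overloaded in slot $t$ or $t-1$. The frequency is at most $(1+1+1+4)/k\le h$.

The walk distribution of a flow that is not hot also depends only on $R$. The reconfiguration frequency of each flow is thus at most $3/k\le h$.

*2) Congestion:* Every walk consists of some or all of the following pieces: arcs of the nominal path, a reversal of those arcs, one deflection and its reversal, and a path of $x^*(r(t))$.

On arc $(v,u)$, the nominal paths of flows that are not hot contribute at most $k\theta_{vu}$. A hot flow advances along its nominal path only from a router that is not alert, and hence only on a major arc. Hot flows therefore contribute at most $kM\theta_{vu}$ in this way, and at most as much again by reversal.

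Router $v$ deflects at most $km_v$. If $v$ is not alert, this holds because it is not overloaded. If it is alert, it deflects only flows that are not hot. A deflecting router is not stranded, so the share sent to $u$ is at most

$$\mathbb 1_{\{u\in R\}}\,2k\,w_{vu}/W_v.\tag{7}$$

Since $m_v\le W_v$ and $w_{vu}\le\theta_{vu}$, deflections on $(v,u)$ and their reversals contribute at most $4k^2\theta_{vu}$.

Finally, the paths of $x^*(r(t))$ have congestion at most one. Adding both arcs of a link and using (4), the congestion is at most

$$k+2kM+4k^2+1=O(k^2\log k).$$

*3) Cost:* Fix $e=\{u,v\}$ and write $\theta_e=\theta_{uv}+\theta_{vu}$. Nominal arcs and their reversals contribute at most $2(Y_{uv}(t)+Y_{vu}(t))$, which has expectation $2\theta_e$.

The volume deflected at $v$ is at most the total $Y(t)$ on its minor arcs. This total has mean $m_v$ and is independent of $R$. By (7), the expected volume deflected on $(v,u)$ is at most $2m_vw_{vu}/W_v\le2\theta_{vu}$. Deflections and their reversals thus contribute at most $4\theta_e$ in expectation.

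The paths of $x^*(r(t))$ contribute at most $\theta_e$ in expectation. The expected load is therefore at most $7\theta_e$. By (4), $\sum_ec_e\theta_e=\mathbb E\{C^{OPT}(r(t))\}$, which completes the proof. ■

## Appendix D: Proof of Theorem 7

*1) The Network:* Let $q=\lfloor1/(2h)\rfloor$. The routers are the vectors over $\mathbb F_2$ whose coordinates are indexed by the two-element subsets of $\{1,\ldots,q\}$. Thus $n=2^{q(q-1)/2}$. Let $\mathbf e_{ij}$ be the unit vector of $\{i,j\}$. Let $V_i$ be the span of $\{\mathbf e_{ij}:j\ne i\}$, and put $Q=|V_i|=2^{q-1}$.

Join distinct routers $v,v'$ by a link of capacity $8/Q$ if $v+v'\in V_i$ for some $i$. We say that the link has *type* $i$ for each such $i$. A link has at most two types. The links of any one type have total capacity at most $4n$, and the links at any one router have total capacity at most $8q$.

Matrix $i$ gives rate one to every flow $(v,v+\mathbf e_{ij})$ with $j\ne i$, and zero to all other flows. To see that it is feasible, route each such flow through a uniformly random router of $v+V_j$, omitting trivial hops. For each $j\ne i$, this puts load $4/Q$ on every link of type $j$. No link carries more than $8/Q$.

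In slot $t$ the traffic is matrix $i(t)$, where the indices are independent and uniform. Let $\alpha(t)$ be the congestion of the policy. Using the routing of slot $t-1$, define

$$Z_i=\sum_v\sum_{j\ne i}\mathbb P\{\text{the walk of }(v,v+\mathbf e_{ij})\text{ uses a link of type }i\}.$$

Only links of type $i$ or $j$ change coordinate $\{i,j\}$. Every walk of $(v,v+\mathbf e_{ij})$ must use one, so $\sum_iZ_i\ge nq(q-1)/2$. Since $i(t)$ is independent of the previous routing, $Z=Z_{i(t)}$ satisfies

$$\mathbb E\{Z\}\ge n(q-1)/2,\qquad Z\le n(q-1).\tag{8}$$

*2) Flow Budget:* Let $\nu(t)$ be the number of reconfigured flows among the $nq(q-1)/2$ flows $(v,v+\mathbf e_{ij})$. The other flows keep their distributions, so

$$Z\le4n\,\alpha(t)+\nu(t).$$

By (2), the long-run mean of $\nu(t)$ is at most $hnq(q-1)/2\le n(q-1)/4$. Let $\bar\alpha$ be the lower limit of the time average of $\mathbb E\{\alpha(t)\}$. Then (8) gives $\bar\alpha\ge(q-1)/16$.

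*3) Router Budget:* Let $\rho(t)$ be the number of reconfigured routers. Couple the old and new walks of each packet by using the same random choices at unchanged tables. The two walks coincide unless the new one visits a reconfigured router.

Traffic that visits a router either starts there or enters on one of its links. Its volume is therefore at most $q-1+8q\,\alpha(t)$, and

$$Z\le4n\,\alpha(t)+\rho(t)\big(q-1+8q\,\alpha(t)\big).$$

We use this bound when $\rho(t)\le8hn$, and the upper bound in (8) otherwise. Since $hq\le1/2$ and $h\le1/32$,

$$Z\le36n\,\alpha(t)+\frac{n(q-1)}4+n(q-1)\,\mathbb 1_{\{\rho(t)>8hn\}}.$$

The long-run mean of $\rho(t)$ is at most $hn$, even if (1) holds only on average over routers. By Markov's inequality, the indicator has long-run mean at most $1/8$. Together with (8), this gives $\bar\alpha\ge(q-1)/288$.

Finally, $q-1\ge1/(2h)-2\ge7/(16h)$. Under either budget we obtain $\bar\alpha\ge1/(700h)$, which proves part 1).

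*4) Planar Networks:* On the $g\times g$ grid, consider the following game. One player chooses a routing $x$ on simple paths. The other chooses a link $e$ and a vertex $r$ of the polytope of feasible matrices. The payoff $f_e(r,x)$ is linear in $x$. By the grid bound and the minimax theorem, some distribution on $(r,e)$ satisfies

$$\mathbb E\{f_e(r,x)\}\ge c_0\log_2g\quad\text{for all such }x.$$

A feasible matrix has total rate at most $2g^2$, so $f_e(r,x)\le2g^2$. Every fixed routing therefore has congestion above $\frac{c_0}2\log_2g$ with probability at least $c_0/(4g^2)$. This also holds for routings on walks, since erasing loops only lowers loads.

Draw the matrices $r(t)$ independently from this distribution. A policy whose congestion never exceeds $\frac{c_0}2\log_2g$ must rewrite some router with probability at least $c_0/(4g^2)$ in each slot. Summing (1) over the routers then gives $g^2h\ge c_0/(4g^2)$. This fails for $g=\lfloor(c_0/(5h))^{1/4}\rfloor$, for which $\log_2g=\Omega(\log(1/h))$ when $h$ is small. Part 2) follows. ■
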